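# Susceptibilities and the Choice of Universal Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The susceptibility matrix of a Turing machine [SSMT26] is computed through a universal machine that simulates it with noise. We determine how much of the matrix is independent of that choice. As the universal machine ranges over those with the architecture and hypotheses of [SSMT26], we find the exact closure of the set of matrices that occur, jointly for all solutions of a task. The only constraints are which inputs reach a transition, what they can still read on reaching it, and recoding symmetry. In particular, the clusters of automata observed in [SSMT26] can be erased or redrawn by changing the universal machine. We then show that strengthening one hypothesis, from relabelling to merging, removes all of this freedom.

## 1 Introduction

We ask which features of the susceptibility matrix of a Turing machine belong to the machine, and which belong to the universal Turing machine (UTM) that simulates it.

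The setting is that of Snikkers, Salazar, Murfet and Troiani [SSMT26], which builds on [CM18, CMW21, MT25]. Each entry, or *component*, of a transition table is replaced by a probability distribution, giving a noisy code $w$. A UTM resamples an entry whenever it reads it, and so assigns a loss $\ell_x(w)$ to each input $x$. Near a machine $M$ that solves the task, one samples $w$ from a Gibbs distribution, letting either all components or a single component vary. The susceptibility matrix, adapted from [BWHM26], is built from the first two moments of the sampled losses.

Different UTMs agree on ordinary codes but may disagree on noisy ones. In [SSMT26], two hypotheses on the UTM, *unmatched-component invariance* and *recoding equivariance*, yield a rank bound and a symmetry of the matrix. That paper also finds that 38,019 deterministic finite automata (DFAs) cluster by their algorithmic features, and reports similar statistics for two UTMs, called *staged* and *lookup*.

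One might therefore hope for an invariance theorem, as for Kolmogorov complexity. The dependence of the loss geometry on the UTM is raised in [MT25, Appendix A.1], and Xu [Xu21] studies UTMs that preserve the relaxation of each ordinary machine. The closest precedent in spirit is the use of adversarial UTMs by Leike and Hutter [LH15] to rule out an invariance theorem for the agent AIXI. We know of no earlier description of the susceptibilities that can occur as the UTM varies.

We prove two main theorems. The first gives that description, and the second identifies a canonical choice.

### 1.1 Views and the possible susceptibilities

Suppose the run of $M$ on $x$ first consults a set $S$ of components with $k$ steps remaining. Its *view* at $S$ consists of the current state and the $2k-1$ tape squares that the head could still read. We call a UTM *admissible* if it has the architecture of [SSMT26] and satisfies a strong form of its two hypotheses (Definition 2.2).

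**Theorem (Informal).** *Let only the components in $S$ be noisy. For every admissible UTM:*

1. *inputs that never reach $S$ have zero loss;*
2. *inputs with the same view at $S$ have the same loss;*
3. *losses are equivariant under the recodings that preserve the task.*

*There are no other constraints. Prescribe a distribution of loss vectors for every solution $M$ and every $S$, subject to these conditions. Then a single admissible UTM realises all of them, to any accuracy, under the localised Gibbs distributions.*

See Theorem 4.4 for the formal statement, and Corollary 4.5 for susceptibilities. Conditions 1 and 3 are the sources of the two theorems of [SSMT26]. Condition 2 gives a more general rank bound.

In Section 5 we deduce that the 38,019 DFAs can be collapsed to a single cluster. They can also be sorted into up to thirteen nearly orthogonal clusters by any criterion that respects the symmetries of the task.

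### 1.2 Merging and uniqueness

Recoding equivariance says that simulation commutes with renaming states and symbols. It is natural to ask that it also commute with identifying them, whenever the transition table descends to the quotient, as it does in the minimisation of an automaton.

**Theorem (Informal).** *Exactly one continuous way of resolving a noisy transition is correct on ordinary codes and commutes with merging symbols, states and moves. It is the one implemented by the lookup UTM.*

See Theorem 4.7. The lookup UTM was introduced in [SSMT26] as an example of an equivariant machine. The theorem characterises its relaxation.

### 1.3 Further contributions

The first theorem concerns the log-loss at finite inverse temperature $\beta$, as in the experiments of [SSMT26]. The UTMs it produces are finite but very large. We do not classify the limits as $\beta\to\infty$, but Appendix A proves two facts about that regime. For the prior used in the experiments a new constraint appears: a negative susceptibility certifies that the input uses the transition. On the other hand, the choice of UTM can put the local learning coefficients of the solutions in any order compatible with symmetry.

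## 2 Noisy Turing machines

### 2.1 Rules and UTMs

Fix a finite alphabet $\Sigma$ with blank $\square$ and $|\Sigma|\ge2$, and a finite set of states $Q$ containing distinct elements $q_0,q_{\rm acc},q_{\rm rej}$. Let $D=\{-1,0,1\}$. Each pair $(\sigma,q)$ has three *components* $C$, whose value sets $Z_C$ are $\Sigma$, $Q$ and $D$. The space of noisy codes is
$$W=\prod_{C}\Delta Z_C ,$$
and $w_{(\sigma,q)}$ denotes the three distributions belonging to $(\sigma,q)$. Point masses $e_z$, and tuples of them, are called *classical*. We identify a machine $M$ with its classical code, and write $M_C\in Z_C$ for its entry at $C$.

A task consists of a finite set $I\subset\Sigma^*$, a distribution $\rho$ on $I$ with full support, a target $y:I\to\{q_{\rm acc},q_{\rm rej}\}$, and a time $T$. Let $M(x)$ be the state of $M$ after $T$ steps on $x$. Let $\mathcal M$ be the set of *solutions*, the machines with $M(x)=y(x)$ for all $x\in I$.

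A *recoding* is a pair of permutations, one of $\Sigma$ fixing $\square$ and preserving $I$, and one of $Q$ fixing $q_0,q_{\rm acc},q_{\rm rej}$. Recodings form a group $G$, which acts by relabelling on inputs, components, codes and configurations. It acts on $\mathbb R^I$ by $(gf)_{gx}=f_x$. Let $G_y$ be the subgroup preserving $y$. We assume that $G_y$ preserves $\rho$, as it does in the experiments of [SSMT26]. For $M\in\mathcal M$ we have $(gM)(gx)=y(x)$, so
$$gM\in\mathcal M\iff g\in G_y. \tag{1}$$

The cycle circuits of [SSMT26, §A.3] first resolve a transition from the code, the scanned symbol and the state, and then apply a fixed tape update. We keep this architecture. Put $X=W\times\Delta\Sigma\times\Delta Q$.

**Definition 2.1.** A *rule* is a continuous map $R:X\to\Delta\Sigma\times\Delta Q\times\Delta D$ with $R(M,e_\sigma,e_q)=M_{(\sigma,q)}$ for every machine $M$ and all $\sigma,q$.

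A *cycle* of $R$ acts on a head-centred noisy tape $(\boldsymbol\sigma_i)_{i\in\mathbb Z}$ and a noisy state $\mathbf q$ as follows. It computes $(\boldsymbol\sigma',\mathbf q',\mathbf d)=R(w,\boldsymbol\sigma_0,\mathbf q)$, and overwrites square $0$ by $\boldsymbol\sigma'$ to obtain $(\tilde{\boldsymbol\sigma}_i)$. The new state is $\mathbf q'$ and the new square $i$ is
$$\sum_{d\in D}\mathbf d(d)\,\tilde{\boldsymbol\sigma}_{i+d}. \tag{2}$$
Let $P_x(w)$ be the mass of $y(x)$ in the state after $T$ cycles on input $x$. Only finitely many squares are involved, so $P_x$ depends continuously on $R$ in the uniform norm.

By a UTM we mean a pseudo-UTM [SSMT26, §2.1], that is, a multi-tape machine that simulates one step of any machine over $(\Sigma,Q)$ in a fixed period. We always relax it by the naive probabilistic extension of [CM18]. At each step, the control state and the scanned squares are sampled independently. The new control state, the written symbols and the moves receive their marginal distributions, and each tape is updated by (2). A UTM *has rule $R$* if one relaxed period is a cycle of $R$. In that case each $P_x$ is a polynomial. The lookup UTM has rule
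$$R^{\rm lk}(w,\boldsymbol\sigma,\mathbf q)=\sum_{\sigma,q}\boldsymbol\sigma(\sigma)\,\mathbf q(q)\,w_{(\sigma,q)}.$$

**Definition 2.2.** Let $X_0\subset X$ consist of the points whose code is classical, together with the points $(w,e_\sigma,e_q)$ for which $w_{(\sigma,q)}$ is classical. A rule $R$, or a UTM having that rule, is *admissible* if $R$ is $G$-equivariant and $R=R^{\rm lk}$ on $X_0$.

The set $X_0$ is a $G$-invariant union of closed faces of $X$. Admissibility implies unmatched-component invariance and recoding equivariance [SSMT26, Definitions 4.1 and 4.8]. It also implies Xu's preservation property.

### 2.2 Loss distributions and susceptibilities

For $f\in\mathbb R^I$ write $\bar f=\sum_x\rho(x)f_x$ and $f^\circ=f-\bar f\mathbf 1$. The losses are $\ell_x=-\log P_x$ and $L=\bar\ell$.

For a machine $M$ and a nonempty set $S$ of components, let $W_{M,S}$ be the face of codes that agree with $M$ outside $S$. We call its relative interior an *open face*. Fix $\alpha,\beta,\gamma>0$. On each face, let $\mu$ be the product over $C\in S$ of the symmetric Dirichlet distributions with parameter $\alpha$. For $M\in\mathcal M$, the localised Gibbs distribution of [SSMT26, §5.2] on $W_{M,S}$ is
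$$p_{M,S}\propto e^{-\beta L}\,\omega_M\,\mu,\qquad \omega_M(w)=\prod_C w_C(M_C)^\gamma .$$
The *loss distribution* $\pi_{M,S}$ is the law of $\ell(w)\in[0,\infty)^I$ under $p_{M,S}$. All its moments are finite, because $\ell_x\le L/\rho(x)$.

Fix a $G$-invariant set $S_0$ of at least two components, those that are allowed to vary. Write $p=p_{M,S_0}$, and $p_C=p_{M,\{C\}}$ for $C\in S_0$. The *renormalised susceptibility* estimated in [SSMT26] is
$$\tilde\chi^C_x(M)=-\mathbb E_{p_C}[L(\ell_x-L)]+\mathbb E_{p_C}[L]\;\mathbb E_p[\ell_x-L]. \tag{3}$$
The *standardised* matrix is obtained by centring each column and, if it is not constant, scaling it to unit variance.

## 3 Structures in runs and codes

### 3.1 Views

**Definition 3.1.** A *view of depth $k$*, for $1\le k\le T$, is a pair $(q,\tau)$ consisting of a state and a word $\tau=(\tau(i))_{|i|<k}$. Write $\mathcal V$ for the set of views.

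Let $(\tau_t,q_t)$ be the head-centred run of $M$ on $x$. We say that $x$ *reaches* $S$ if, for some $t<T$, a component of the pair $(\tau_t(0),q_t)$ lies in $S$. For the least such $t$, the *view of $x$ at $S$* is
$$\bigl(q_t,\ (\tau_t(i))_{|i|<T-t}\bigr).$$

Before time $t$ the run consults no component of $S$. The view therefore depends only on the face $W_{M,S}$, and not on the vertex $M$. For $w$ in the open face we denote it by $v_w(x)$. It satisfies $v_{gw}(gx)=g\,v_w(x)$.

**Definition 3.2.** For $M\in\mathcal M$, let $V_{M,S}$ be the closed convex cone of vectors $f\in[0,\infty)^I$ such that

1. $f_x=0$ if $x$ does not reach $S$;
2. $f_x=f_{x'}$ if $x$ and $x'$ have the same view at $S$;
3. $gf=f$ for each $g\in G$ that fixes $W_{M,S}$ pointwise.

A family of probability measures $(\nu_{M,S})$, indexed by all $M\in\mathcal M$ and all nonempty $S$, is *compatible* if
$$\nu_{M,S}(V_{M,S})=1,\qquad \nu_{gM,gS}=g_*\nu_{M,S}\quad(g\in G_y).$$

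**Example 3.3.** Take the DFA $M_1$ of [SSMT26], with $T=5$, and let $S$ consist of the next-state component of $(\square,s_1)$. The input $\mathtt{BBB}$ does not reach $S$. The inputs $\mathtt{AAA}$ and $\mathtt{BBA}$ reach it along different paths, but both have the view $(s_1,\mathtt A\square\square)$.

### 3.2 Mergings

A *signature* is a triple of finite sets $(\Sigma,Q,D)$ with marked elements: a blank, three distinct states $q_0,q_{\rm acc},q_{\rm rej}$, and a stationary move. Codes, rules and $R^{\rm lk}$ make sense for every signature, since resolving a transition does not involve the tape.

**Definition 3.4.** A *merging* $g$ from one signature to another is a triple of surjections preserving the marked elements. It *carries* a code $w$ to a code $w'$ if $w'_{(g\sigma,gq)}=g_*w_{(\sigma,q)}$ for all $\sigma,q$, where $g_*$ denotes pushforward. A family of rules, one for each signature, is *natural* if
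$$g_*R(w,\boldsymbol\sigma,\mathbf q)=R(w',g_*\boldsymbol\sigma,g_*\mathbf q)$$
whenever a merging $g$ carries $w$ to $w'$.

When $g$ is a recoding, this condition is equivariance.

## 4 Theorems

We first show that loss distributions are compatible. For the converse we approximate continuous rules by UTMs, and then build a rule whose output is a prescribed function of the view. Section 4.5 is independent of these steps.

### 4.1 Constraints from views

**Lemma 4.1.** *For every admissible rule, the family $(\pi_{M,S})$ is compatible. Moreover, if $M\in\mathcal M$, then inputs with the same view at $S$ have the same target.*

*Proof.* Let $M\in\mathcal M$ and $w\in W_{M,S}$. Since $R=R^{\rm lk}$ on $X_0$, the noisy run equals the run of $M$ until it reaches $S$. If it never does, then $\ell_x(w)=0$.

By (2), for each $r\ge0$, the state and the squares $|i|<r$ after a cycle are determined by $w$, the state and the squares $|i|\le r$ before it. So the state after $k$ cycles is determined by $w$, the initial state and the squares $|i|<k$. Inputs with the same view therefore have the same final state distribution. Taking $w=M$ shows that they have the same target, and hence they have the same loss for every $w\in W_{M,S}$.

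Relabelling commutes with $R$ and with (2). Thus $\ell(gw)=g\ell(w)$ and $L(gw)=L(w)$ for $g\in G_y$. A recoding that fixes $W_{M,S}$ pointwise lies in $G_y$ by (1), which gives the third condition of Definition 3.2. Finally, $g\in G_y$ transports $\omega_M\mu$ to $\omega_{gM}\mu$, so $g_*\pi_{M,S}=\pi_{gM,gS}$. ∎

### 4.2 UTMs from continuous rules

A UTM is deterministic, so its only source of randomness is its readings. We round Bernstein coefficients to integers, following Kantorovich [Kan31], and interpret them as numbers of samples, as is done for Bernoulli factories [KO94, NP05]. What has to be checked is that admissibility survives exactly.

**Lemma 4.2.** *Let $R$ be an equivariant rule that equals $R^{\rm lk}$ on a union $X_1\supseteq X_0$ of closed faces of $X$. Then $R$ is a uniform limit of rules of UTMs, each equivariant and equal to $R^{\rm lk}$ on $X_1$.*

*Proof.* Write $X=\prod_j\Delta Z_j$ and fix $m\ge1$. A *sample* is an element $\zeta\in\prod_jZ_j^m$, and $\hat\zeta\in X$ is its tuple of empirical distributions. For $\xi\in X$, let $\mathbb E_\xi$ refer to the sample with independent entries drawn from the distributions $\xi_j$.

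Let $\Phi$ be any function from samples to $\Sigma\times Q\times D$ that returns the classical transition whenever $\hat\zeta$ is a vertex. We build a UTM with one auxiliary tape, which holds the code. Its schedule depends only on a counter in its control state. It reads each code square, the state square and the scanned working square $m$ times, appends each reading to a list in its control state, and then rewinds the auxiliary head. Throughout, it rewrites what it reads. In a last step it applies $\Phi$ to the list, writes the resulting symbol and state, moves the working head, and clears the list and counter.

In the naive extension, before the last step all moves are deterministic and no square changes its distribution. The control state therefore carries the law of $\zeta$. So this UTM has a rule, given by the three marginals of $\Phi(\zeta)$.

It remains to choose $\Phi$. For an empirical tuple $\kappa$, let $N_\kappa$ be the number of samples with $\hat\zeta=\kappa$. Then $N_\kappa\ge m$ unless $\kappa$ is a vertex. In each of the three distributions of $R(\kappa)$, round every coordinate down to a multiple of $1/N_\kappa$, and give the remainder to $\square$, $q_0$ or $0$ respectively. Call the result $R'(\kappa)$. Choose each coordinate of $\Phi$ to take each value on the corresponding fraction of these $N_\kappa$ samples. Given $\hat\zeta$, the sample is uniformly distributed, so the rule of the UTM is
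$$R_m(\xi)=\mathbb E_\xi\,R'(\hat\zeta).$$

The rounding error is zero at vertices and $O(1/m)$ elsewhere. By Chebyshev's inequality, $\hat\zeta\to\xi$ in probability, uniformly in $\xi$. Hence $R_m\to R$ uniformly. Since $N_{g\kappa}=N_\kappa$ and $G$ fixes $\square$, $q_0$ and $0$, both $R'$ and $R_m$ are equivariant.

Finally, let $\xi\in X_1$, so that $\hat\zeta\in X_1$ almost surely. Each coordinate of $N_\kappa R^{\rm lk}(\kappa)$ is an integer: it counts the samples with $\hat\zeta=\kappa$ on which classical lookup, applied to the first reading of each square, returns the value in question. So no rounding occurs on $X_1$. Since $R^{\rm lk}$ is affine in each factor of $X$,
$$R_m(\xi)=\mathbb E_\xi R^{\rm lk}(\hat\zeta)=R^{\rm lk}(\xi).\qquad∎$$

### 4.3 Rules from functions of the view

A rule reads one square per cycle and is not told the time. A classical head cannot read all $2k-1$ squares of a view in $k$ cycles when $k>1$. A noisy head can, because (2) mixes squares from both sides into the scanned square.

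**Lemma 4.3.** *Let $E\subset W$ be a $G$-invariant finite union of compact subsets of open faces. Let $o:E\times\mathcal V\to\Delta Q$ be locally constant and equivariant, with values in the boundary of $\Delta Q$. For every $\eta>0$ there is an admissible rule with the following property. Whenever $w\in E$ and $v_w(x)$ is defined, the state after $T$ cycles on $x$ is within $\eta$ of $o(w,v_w(x))$.*

*Proof.* *Reading the tape.* Put $B=3^T$, and define $\mathbf d\in\Delta D$ by $\mathbf d(d)\propto B^d$. Start from a classical tape $\tau$, and suppose that each cycle writes back the scanned distribution and moves by $\mathbf d$. By (2), after $j$ cycles the scanned square carries
$$\mathbf s_j(\tau)=(1+B+B^2)^{-j}\sum_{|i|\le j}n_{j,i}\,B^{i+j}\,e_{\tau(i)},$$
where $n_{j,i}$ counts the sequences in $D^j$ with sum $i$. For $j<T$ we have $1\le n_{j,i}<B$. In the sum, the nonzero base-$B$ digits of the coefficient of $e_\sigma$ therefore mark the positions of $\sigma$. So, for fixed $j<T$, the distribution $\mathbf s_j(\tau)$ determines $(\tau(i))_{|i|\le j}$.

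*Keeping count.* Let $\mathbf u$ be the uniform distribution on $Q$. For a view $v=(q,\tau)$ of depth $k$, put
$$\mathbf m(w,v)=(1-\delta-k\delta^2)\,o(w,v)+\delta e_q+k\delta^2\mathbf u .$$
As a polynomial in $\delta$, this has coefficients $o$, $e_q-o$ and $k(\mathbf u-o)$. These determine $(o,q,k)$, because $o\ne\mathbf u$. The map $o$ takes finitely many values. So for all sufficiently small $\delta>0$, the point $\mathbf m(w,v)$ determines $(q,k)$, lies in the interior of $\Delta Q$, and is within $\eta$ of $o(w,v)$. Fix such a $\delta$.

*Defining the rule.* Let $Y$ be the set of pairs $(w,v)\in E\times\mathcal V$, with $v=(q,\tau)$, such that $w_{(\tau(0),q)}$ is not classical. It is compact and $G$-invariant. If $v$ has depth $k\ge2$, let $v^-$ be the view obtained by deleting the two end letters of $\tau$. Define $\xi:Y\to X$ by
$$\xi(w,v)=\begin{cases}(w,\ e_{\tau(0)},\ e_q),&k=1,\\ (w,\ \mathbf s_{k-1}(\tau),\ \mathbf m(w,v^-)),&k\ge2.\end{cases}$$
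The third coordinate determines $(q,k)$, and the second then determines $\tau$. Thus $\xi$ is a continuous equivariant injection, and so a homeomorphism onto its image.

This image is disjoint from $X_0$. Indeed, $w$ is never classical, and if the third coordinate is classical then $k=1$ and $w_{(\tau(0),q)}$ is not classical. We may therefore define a continuous equivariant map on the closed set $X_0\cup\xi(Y)$ by
$$R|_{X_0}=R^{\rm lk},\qquad R(\xi(w,v))=\bigl(\mathbf s_{k-1}(\tau),\ \mathbf m(w,v),\ \mathbf d\bigr).$$
Extend it to $X$ by Tietze's theorem, followed by nearest-point projection onto the convex target. Then replace the extension by the average of $g^{-1}\circ R\circ g$ over $G$. This keeps the prescribed values and gives an admissible rule.

*The run.* Let $w\in E$, and suppose that $x$ first reaches the noisy components of $w$ at time $t$. The configuration at that time is the classical configuration $(\tau_t,q_t)$. Put $v_k=(q_t,(\tau_t(i))_{|i|<k})$. By induction on $k$, the $k$-th subsequent cycle evaluates $R$ at $\xi(w,v_k)$, writes back the scanned distribution, moves by $\mathbf d$, and leaves the state $\mathbf m(w,v_k)$. For $k=T-t$ we have $v_k=v_w(x)$. ∎

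### 4.4 Completeness of the constraints

**Theorem 4.4.** *Fix $\alpha,\beta,\gamma>0$. The weak closure of the set of families $(\pi_{M,S})$ arising from admissible UTMs is the set of compatible families.*

*More precisely, let $(\nu_{M,S})$ be a compatible family of finitely supported measures. Given $\varepsilon>0$ and finitely many continuous functions $\phi:[0,\infty)^I\to\mathbb R$ of polynomial growth, there is an admissible UTM with*
$$\Bigl|\int\phi\,d\pi_{M,S}-\int\phi\,d\nu_{M,S}\Bigr|<\varepsilon$$
*for all $M$, $S$ and $\phi$. If the $\nu_{M,S}$ are point masses, one UTM achieves this for all $\beta$ in any given compact subset of $(0,\infty)$.*

*Proof.* Compatible families form a weakly closed set. The finitely supported ones are dense in it: approximate each measure within its cone, and average the family over $G_y$. By Lemma 4.1 it is therefore enough to prove the second paragraph of the statement.

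*Step 1: placing the loss vectors.* Fix $0<r<1/2$. For any machine $M$, define the *corner* $U_{M,S}$ to be the set of $w$ in the open face of $W_{M,S}$ with $w_C(M_C)>1-r$ for all $C$. Distinct pairs $(M,S)$ have disjoint corners, and $gU_{M,S}=U_{gM,gS}$. All corners of one open face have the same $\mu$-measure. Let $U$ be the union of the corners with $M\in\mathcal M$.

We construct a Borel, $G_y$-equivariant map $\ell^\star:U\to[0,\infty)^I$ with finitely many values. It will send $U_{M,S}$ into $V_{M,S}$ and satisfy
$$\mu\{w\in U_{M,S}:\ell^\star(w)=f\}=c_{M,S}\;\mu(U_{M,S})\;\nu_{M,S}(f)\,e^{\beta\bar f}, \tag{4}$$
where the normalising constant $c_{M,S}>0$ does not depend on $r$.

Take one pair $(M,S)$ from each $G_y$-orbit. Let $K$ be its stabiliser, and let $K_0\le K$ be the subgroup fixing the face pointwise. The points of $U_{M,S}$ fixed by an element of $K\setminus K_0$ form a null set, on which we put $\ell^\star=0$. On the remaining points $K/K_0$ acts freely, and we choose a Borel fundamental domain. Since $\mu$ has no atoms, we can divide this domain among the values $f$ in the proportions required by (4).

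Now extend by $\ell^\star(gw)=g\ell^\star(w)$ for $g\in G_y$. This is well defined because $K_0$ fixes $V_{M,S}$ pointwise. Equation (4) holds because $\nu$ is compatible and $\overline{gf}=\bar f$.

*Step 2: prescribing outputs.* For $w\in U$, define
$$o(w,v)=e^{-\ell^\star_x(w)}\,e_{y(x)}+\bigl(1-e^{-\ell^\star_x(w)}\bigr)e_{q_0}\qquad\text{if }v=v_w(x)\text{ for some }x\in I,$$
and $o(w,v)=e_{q_0}$ for all other $v$. The choice of $x$ does not matter, by Definition 3.2 and Lemma 4.1. The values are fixed by $G$ and lie in the boundary of $\Delta Q$, and $o$ is $G_y$-equivariant.

By (1), $gU$ is disjoint from $U$ when $g\notin G_y$. So $o$ extends $G$-equivariantly to $GU\times\mathcal V$. For every other $w$ in an open face, put $o(w,v)=e_{q_0}$.

Fix $M\in\mathcal M$ and $S$. If no input reaches $S$, then $\pi_{M,S}=\nu_{M,S}=\delta_0$ for every admissible UTM. So assume that some input does. On the open face, let $P^\star_x(w)$ be the mass of $y(x)$ in $o(w,v_w(x))$, or $1$ if $x$ does not reach $S$. On $U$ we have $P_x^\star=e^{-\ell_x^\star}$.

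We claim that, off $U$, some coordinate of $P^\star$ vanishes. This is clear off $GU$. Any remaining $w$ lies in the corner of a vertex $gN$ of $W_{M,S}$, with $N\in\mathcal M$ and $g\notin G_y$. Choose $x$ with $(gN)(x)\neq y(x)=M(x)$. This input reaches $S$, since $gN$ and $M$ agree outside $S$. The distribution $o(w,v_w(x))$ is supported on $q_0$ and $y(g^{-1}x)=(gN)(x)$. Hence $P^\star_x(w)=0$.

*Step 3: the ideal Gibbs distribution.* For $P\in(0,1]^I$ put
$$\phi_\beta(P)=\phi(-\log P)\prod_xP_x^{\beta\rho(x)} .$$
Since $\phi$ has polynomial growth and $\rho$ has full support, $\phi_\beta$ extends continuously to $[0,1]^I$, with value $0$ wherever a coordinate vanishes. Write $1_\beta$ for the case $\phi=1$. For any rule,
$$\int\phi\,d\pi_{M,S}=\frac{\int\phi_\beta(P)\,\omega_M\,d\mu}{\int1_\beta(P)\,\omega_M\,d\mu}. \tag{5}$$

Substitute $P^\star$ for $P$ on the right. By Step 2, only the corners of solutions contribute. As $r\to0$ we have $\omega_M\to1$ uniformly on $U_{M,S}$, while $\omega_M\le r^\gamma$ on the other corners of the face. Those corners have the same measure as $U_{M,S}$, and $\phi_\beta$ is bounded. So (4) gives
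$$\frac1{\mu(U_{M,S})}\int\phi_\beta(P^\star)\,\omega_M\,d\mu\ \longrightarrow\ c_{M,S}\int\phi\,d\nu_{M,S}.$$
The same holds for $\phi=1$. Fix $r$ so small that the ratio (5), evaluated at $P^\star$, is within $\varepsilon/2$ of $\int\phi\,d\nu_{M,S}$ for all $M$, $S$ and $\phi$.

*Step 4: realisation.* Let $\eta>0$. The Borel map $w\mapsto o(w,\cdot)$ has finitely many values. In each open face, choose compact subsets of its level sets with total measure at least $1-\eta$. Let $E$ be the union of all their $G$-translates. Then $o$ is locally constant on $E\times\mathcal V$.

Lemma 4.3, followed by Lemma 4.2, gives an admissible UTM with $|P_x-P_x^\star|\le2\eta$ on the part of $E$ in each open face under consideration. Since $\phi_\beta$ is bounded and uniformly continuous, both integrals in (5) converge to their values at $P^\star$ as $\eta\to0$. The limiting denominator is positive, so a small $\eta$ gives the required bound.

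If the $\nu_{M,S}$ are point masses, then $\ell^\star$ does not depend on $\beta$. The functions $\phi_\beta(P)$ are jointly continuous in $(\beta,P)$, so the limits in Steps 3 and 4 are uniform on compact sets of $\beta$. ∎

**Corollary 4.5.** *For every admissible UTM, the columns of the susceptibility matrices have the form*
$$\tilde\chi^C(M)=a_{M,C}\,(b_M-f_{M,C})^\circ\qquad(M\in\mathcal M,\ C\in S_0), \tag{6}$$
*where $a$ is $G_y$-invariant, $b$ and $f$ are $G_y$-equivariant, and*
$$b_M\in V_{M,S_0},\qquad f_{M,C}\in V_{M,\{C\}},\qquad 0\le a_{M,C}\le\bar f_{M,C}.$$
*Conversely, every family of matrices of this form is a limit of families arising from admissible UTMs.*

*Proof.* Put $a=\mathbb E_{p_C}L$, $b=\mathbb E_p\ell$ and $f=\mathbb E_{p_C}[L\ell]/a$, with $f=0$ if $a=0$. Then (3) becomes (6). Lemma 4.1 and convexity give the equivariance and the membership in the cones. The inequality $a\le\bar f$ is $(\mathbb E L)^2\le\mathbb E L^2$.

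Conversely, let $s=a/\bar f$, or $s=0$ if $f=0$. Take
$$\nu_{M,S_0}=\delta_{b},\qquad \nu_{M,\{C\}}=s\,\delta_f+(1-s)\,\delta_0,$$
and take $\delta_0$ for all other $S$. Under $\nu_{M,\{C\}}$ the mean of $L$ is $a$ and the mean of $L\ell$ is $af$. Apply Theorem 4.4 to the first and second moments. ∎

**Remark 4.6.** Formula (6) contains the renormalised forms of [SSMT26, Theorems 4.5 and 4.13], and extends the rank bound. Suppose the rows of a block fall into $n$ classes. Suppose that, at each column of the block, the inputs in a class either share a view or all fail to reach the component. Then the columns lie in the span of $b_M$ and the $n$ class indicators, so the block has rank at most $n+1$. Path separation is an instance with $n=1$.

When every input reaches $S_0$ at time $0$, as in [SSMT26], the derivation of (6) uses only the two hypotheses of that paper. The closure in Corollary 4.5 is then the same for those hypotheses as for Definition 2.2.

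### 4.5 Uniqueness from merging

The proof below splits rational distributions into uniform ones and then appeals to symmetry. This idea is familiar from Chentsov's theorem [Che82], and related rigidity results for the probability functor appear in [DDG16]. The additional difficulty here is that a transition table takes values in the sets that index it. Splitting an output creates new rows of the table, and these must be filled in symmetrically within a finite signature.

**Theorem 4.7.** *The lookup rules form the only natural family of rules.*

*Proof.* If $g$ carries $w$ to $w'$, then
$$g_*R^{\rm lk}(w,\boldsymbol\sigma,\mathbf q)=\sum_{\sigma,q}\boldsymbol\sigma(\sigma)\mathbf q(q)\,w'_{(g\sigma,gq)}=R^{\rm lk}(w',g_*\boldsymbol\sigma,g_*\mathbf q).$$
So the lookup family is natural.

Now let $R$ be natural. By continuity it suffices to evaluate $R$ at a point $(w,\boldsymbol\sigma,\mathbf q)$ with rational coordinates. Let $n$ be a common denominator. Write $\boldsymbol\sigma$, $\mathbf q$ and $w$ as the averages of symbols $\sigma_i$, states $r_j$ and classical codes $c_l$, indexed by $i,j,l\in\mathbb Z/n$.

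Put $\Gamma=(\mathbb Z/n)^3$. For each $Z\in\{\Sigma,Q,D\}$ let
$$\tilde Z=\mathbb Z/n\ \sqcup\ \Gamma\ \sqcup\ Z^\Gamma\ \sqcup\ Z_*,$$
where $Z_*$ is a copy of the marked elements of $Z$, and the first summand is omitted for $Z=D$. This is a signature, whose marked elements are those of the $Z_*$. Call the first three summands *levels* $0$, $1$ and $2$.

An element $\theta=(\theta_1,\theta_2,\theta_3)\in\Gamma$ acts as follows. On level $0$ it adds $\theta_1$ to symbols and $\theta_2$ to states. On level $1$ it acts by translation. On level $2$ it sends a function $h$ to $h(\cdot+\theta)$. It fixes $Z_*$.

Define a merging $g$, with maps $\tilde Z\to Z$, by $g(i)=\sigma_i$ and $g(j)=r_j$ on the symbols and states of level $0$, by
$$g(i,j,l)=c_l(\sigma_i,r_j)_Z,\qquad g(h)=h(0)$$
on levels $1$ and $2$, and by the inclusion on $Z_*$. Here the subscript $Z$ selects an entry of a transition.

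For $l\in\mathbb Z/n$, define a classical code $\tilde c_l$ on the new signature. If $(\sigma,q)=(i,j)$ are both in level $0$, all three entries of $\tilde c_l(\sigma,q)$ are $(i,j,l)$, in level $1$. Otherwise $\tilde c_l(\sigma,q)_Z$ is the element of level $2$ given by
$$\theta\longmapsto c_{l+\theta_3}\bigl(g(\theta\sigma),\,g(\theta q)\bigr)_Z .$$
In both cases, substitution gives
$$g\,\tilde c_l(\sigma,q)=c_l(g\sigma,gq),\qquad \theta\,\tilde c_l(\sigma,q)=\tilde c_{l+\theta_3}(\theta\sigma,\theta q). \tag{7}$$

Let $\tilde w$ be the average of the $\tilde c_l$, and let $\tilde{\boldsymbol\sigma}$ and $\tilde{\mathbf q}$ be uniform on level $0$. We apply naturality to $R(\tilde w,\tilde{\boldsymbol\sigma},\tilde{\mathbf q})$ three times.

First, collapse each level to a point. This merging carries $\tilde w$ to a classical code, which sends the pair of level $0$ to level $1$ and every other pair to level $2$. It also sends $\tilde{\boldsymbol\sigma}$ and $\tilde{\mathbf q}$ to point masses. Rules are correct at vertices, so all three distributions of $R(\tilde w,\tilde{\boldsymbol\sigma},\tilde{\mathbf q})$ are supported on level $1$.

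Second, by (7), each $\theta\in\Gamma$ carries $\tilde w$ to itself. It also fixes $\tilde{\boldsymbol\sigma}$ and $\tilde{\mathbf q}$. The three distributions are therefore invariant under translation, and hence uniform on $\Gamma$.

Third, by (7), $g$ carries $\tilde w$ to $w$. It sends $\tilde{\boldsymbol\sigma},\tilde{\mathbf q}$ to $\boldsymbol\sigma,\mathbf q$. Therefore
$$R(w,\boldsymbol\sigma,\mathbf q)_Z=\frac1{n^3}\sum_{i,j,l}e_{c_l(\sigma_i,r_j)_Z}=R^{\rm lk}(w,\boldsymbol\sigma,\mathbf q)_Z.\qquad∎$$

**Remark 4.8.** For noisy DFAs there is no need to merge moves. If $w$ always moves right, keep $\tilde D=D$ and let every $\tilde c_l$ move right. The same proof shows that naturality in symbols and states alone forces the lookup rule at $w$.

## 5 The DFA task

We apply Theorem 4.4 to the task of [SSMT26, §5.1]. There $I$ consists of the 28 words of lengths one to three over $\{\mathtt A,\mathtt B\}$ or over $\{\mathtt 0,\mathtt 1\}$. A word is accepted if it contains $\mathtt A$ or $\mathtt 0$, and $T=5$. The set $S_0$ consists of the fifteen next-state components of the states $q_0,s_1,s_2$. The group $G_y$ is generated by the exchange of the two alphabets and the exchange of $s_1$ with $s_2$. It preserves the set $W^{\rm sol}$ of 38,019 canonical solutions, which are vertices of one face $W^{\rm DFA}=W_{M,S_0}$.

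Matrices $A$ are compared there through their *input kernels*
$$K(A)=JAA^{\mathsf T}J\,/\,\|JAA^{\mathsf T}J\|_F,$$
where $J$ is the centring matrix. The centred kernel alignment (CKA) of two machines is the inner product of their kernels.

Let $\mathcal Z\subset\mathbb R^I$ be the 13-dimensional space of vectors that have sum zero and are invariant under the exchange of alphabets.

**Corollary 5.1.** *Assign a unit vector $z_M\in\mathcal Z$ to each $M\in W^{\rm sol}$, constant on $G_y$-orbits. For every $\varepsilon>0$ there is an admissible UTM for which*
$$\bigl|\mathrm{CKA}(M,N)-\langle z_M,z_N\rangle^2\bigr|<\varepsilon$$
*for all $M,N\in W^{\rm sol}$ and all $\beta\in[1,1000]$. This holds for both the renormalised and the standardised matrices.*

*Proof.* Every input reaches $S_0$ at time $0$, and its view contains the whole input. Every nontrivial recoding moves some component of $S_0$. Hence $V_{M,S_0}=[0,\infty)^I$.

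Apply Theorem 4.4 with point masses at $b_M=\Lambda(\mathbf 1+z_M)$ and at the indicators $f_{M,C}$ of the inputs reaching $C$, and with $\delta_0$ elsewhere. After centring, the limiting column at $C$ is
$$\bar f_{M,C}\,(\Lambda z_M-Jf_{M,C}).$$
If no input reaches $C$, the column is exactly zero for every admissible UTM. Each other column tends in direction to $z_M$ as $\Lambda\to\infty$. So both kernels tend to $z_Mz_M^{\mathsf T}$. Choose $\Lambda$ large, and then choose the UTM. ∎

A constant assignment erases all clusters. An assignment with values in an orthonormal basis turns any $G_y$-invariant colouring by thirteen colours into a clustering.

The staged and lookup UTMs share a further property: $R(w,e_\sigma,e_q)=w_{(\sigma,q)}$ for every noisy code $w$. Call such a UTM *faithful*. Requiring this does not protect the clusters.

**Proposition 5.2.** *The UTM in Corollary 5.1 can be chosen to be faithful, and to agree with the lookup UTM on every code with at most one noisy component.*

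*Proof.* Let $X_1\supset X_0$ be the union of the faces of $X$ on which the scanned symbol and state are classical, or the code has at most one noisy component. We modify Lemma 4.3, for $E$ in the open face of $W^{\rm DFA}$, so that $R=R^{\rm lk}$ on $X_1$.

The first cycle on $x$ now shifts the tape and leaves the state $(w_{(x_0,q_0)})_Q$, where $x_0$ is the first letter of $x$. Begin the construction at the second cycle, using only views $(q_0,\tau)$. Replace each point $\xi(w,v)$ of depth one by the points
$$\bigl(w,\ e_{\tau(0)},\ (w_{(\sigma,q_0)})_Q\bigr),\qquad\sigma\in\Sigma,$$
all with the value previously prescribed at $\xi(w,v)$.

These points avoid $X_1$, as do the points of greater depth. The two kinds of points are disjoint for small $\delta$. Indeed, $(w_{(\sigma,q_0)})_Q$ stays away from the boundary of $\Delta Q$ on the compact set $E$, while $\mathbf m$ is within $O(\delta)$ of that boundary. So the rule extends as before, and its output on $x$ is close to $o(w,v(x))$, where $v(x)=(q_0,(\tau_1(i))_{|i|\le3})$.

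The map $x\mapsto v(x)$ is injective and equivariant, which is all that the proof of Theorem 4.4 needs from the views on this face. That proof, with Lemma 4.2 applied to $X_1$, makes $b_M$ as close as we like to $\Lambda(\mathbf 1+z_M)$, uniformly for $\beta\in[1,1000]$.

In (6), the quantities $a_{M,C}$ and $f_{M,C}$ are now those of the lookup UTM. They are independent of $\Lambda$ and continuous in $\beta$. If some input reaches $C$, then $a_{M,C}>0$, since redirecting $C$ to the wrong terminal state causes an error. Conclude as in Corollary 5.1. ∎

These results do not contradict the experiments of [SSMT26]. They show that an explanation of the observed clusters must use more about the UTM than the hypotheses considered so far. By Theorem 4.7 and Remark 4.8, compatibility with merging is enough to fix the model completely.

## A Low temperature

Theorem 4.4 chooses the UTM after $\beta$. Here we fix the UTM and let $\beta\to\infty$.

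### A.1 A constraint on signs

We use the following consequence of resolution of singularities [Wat09, Lin17]. Let $\Omega$ be compact and semianalytic, let $F$ and $\varphi$ be analytic near $\Omega$, and let $F\ge0$ on $\Omega$. Then $\int_\Omega e^{-\beta F}|\varphi|$ is either exponentially small or asymptotic to $c\,\beta^{-\lambda}(\log\beta)^j$, with $c>0$ and $\lambda,j\ge0$.

**Proposition A.1.** *Let $\alpha$ and $\gamma$ be rational, with $\alpha\dim W_{M,S_0}\le1$. For every admissible UTM there is a $\beta_0$ such that, for $\beta\ge\beta_0$,*
$$\tilde\chi_x^C(M)<0\quad\Longrightarrow\quad x\text{ reaches }C.$$

*Proof.* On a face $W_{M,S}$ of dimension $d$, put $Z(\beta)=\int e^{-\beta L}\omega_M\,d\mu$. Divide the face according to the largest coordinate in each simplex. Write each other coordinate as $u^n$, where $n\alpha$ and $n\gamma$ are integers. In the variables $u$, the prior has an analytic density on each piece. The region where some $P_x<1/2$ makes an exponentially small contribution, and $L$ is analytic on the rest. So the dichotomy above applies to $Z$.

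Near $M$ we have $L=O(\|w-M\|)$. Integrating over the $1/\beta$-neighbourhood of $M$ gives $Z\ge c'\beta^{-\alpha d}$ for some $c'>0$. Hence $Z\sim c\beta^{-\lambda}(\log\beta)^j$ with $\lambda\le\alpha d$.

Suppose $L$ is not identically zero on the face. Its zero set is then null, because the $P_x$ are polynomials. So $Z\to0$ and $\lambda>0$. Applying the monotone density theorem [BGT87, §1.7] to $-Z'$ and then to $Z''$ gives
$$\beta\,\mathbb E L\to\lambda,\qquad\beta^2\,\mathbb E L^2\to\lambda(\lambda+1).$$

Now suppose that $x$ does not reach $C$. If $L$ vanishes on $W_{M,\{C\}}$, the column is zero. Otherwise let $\lambda_C>0$ and $\lambda_0\le1$ be the exponents for $\{C\}$ and $S_0$. Since $\ell_x=0$ under $p_C$ and $\ell_x\ge0$ under $p$, formula (3) gives
$$\beta^2\tilde\chi^C_x\ \ge\ \beta^2\bigl(\mathbb E_{p_C}L^2-\mathbb E_{p_C}L\;\mathbb E_pL\bigr)\ \longrightarrow\ \lambda_C(\lambda_C+1-\lambda_0)>0 .$$
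There are only finitely many triples $(M,C,x)$. ∎

In the DFA experiments $\alpha\dim W^{\rm DFA}=0.01\cdot60<1$, so the proposition applies. By Corollary 4.5, no $\beta_0$ works there for all admissible UTMs.

### A.2 Learning coefficients

Let $H=\sum_x\rho(x)(1-P_x)^2$. The local learning coefficient $\lambda(M)$ of [MT25] is the exponent for which the set $\{H\le t\}$, within a small neighbourhood of $M$ in $W$, has volume $t^{\lambda(M)+o(1)}$ as $t\to0$. Error correction by the simulated machine bounds it from above [MT25, §7.1]. We let the UTM do the correcting, and then add a failure whose order depends on the machine.

**Proposition A.2.** *Let $k:\mathcal M\to\mathbb Z_{>0}$ be $G_y$-invariant, and let $\varepsilon>0$. There is an admissible UTM with*
$$\frac1{2k(M)}\le\lambda(M)\le\frac1{2k(M)}+\varepsilon\qquad\text{for all }M\in\mathcal M .$$

*Proof.* By (1), we can extend $k$ to a positive $G$-invariant integer function on all machines. Use the sampling UTM from the proof of Lemma 4.2, with $m$ large. For a machine $N$, let $A_N$ be the event that, at every component $C$, each value other than $N_C$ is read exactly $k(N)$ times. On this event $N_C$ has a strict majority at every $C$.

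If some $A_N$ occurs, let $\Phi$ return $(\square,q_0,0)$. Otherwise, decode each component by strict majority, or by its first reading if there is no majority. Apply the decoded table to the first readings of the symbol and the state. This function is equivariant. On $X_0$ some component is classical, so no $A_N$ can occur, and the rule equals $R^{\rm lk}$ there. The UTM is thus admissible.

Fix $M\in\mathcal M$ and write $k=k(M)$. Let $u_1,\dots,u_d$ be the probabilities of the incorrect values, which are local coordinates on $W$. Near $M$, the probability of $A_M$ is comparable to $(u_1\cdots u_d)^k$. The probability that some $M_C$ lacks a strict majority is $O(\max_iu_i^{m/2})$. Outside these events the UTM applies the table of $M$. If $A_M$ occurs in the last cycle, the answer is wrong. The lookup cycle is Lipschitz, so there are constants $c,c'>0$ with
$$c\,(u_1\cdots u_d)^{2k}\ \le\ H\ \le\ c'\bigl((u_1\cdots u_d)^{2k}+\max_iu_i^m\bigr).$$

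By the lower bound, $\{H\le t\}$ has volume $O(t^{1/(2k)}|\log t|^{d-1})$. By the upper bound, for $m\ge2k$ we have $H=O(t)$ on the box where $u_1\le t^{1/(2k)}$ and $u_2,\dots,u_d\le t^{1/m}$. Hence
$$\frac1{2k}\le\lambda(M)\le\frac1{2k}+\frac{d-1}m,$$
and a large $m$ completes the proof. ∎
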